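# Optimal integrability of sensors in nonlinear filtering for multiscale McKean–Vlasov stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how singular the sensor may be in the filter averaging theorem of Qiao and Wei. The signal has Lipschitz coefficients, and its fast part in $\mathbb R^m$ is dissipative, with a bounded and uniformly elliptic diffusion matrix. The sensor is continuous in the slow variables and dominated by $C(1+H(z))$, where $H$ has compact support away from the initial point of the fast part. First we prove that the averaged filter is asymptotically correct if $H$ belongs to $L\sqrt{\log L}$ for $m=1$, to $L^2/(\log L\,\log\log L)$ for $m=2$, and to $L^2/\log L$ for $m\geq3$. Then we show that all three classes are optimal. Under any weaker Orlicz condition there is a system whose true filter concentrates at the true slow state along a sequence $\varepsilon\to0$, while the averaged filter equals the prior.

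## 1. Introduction

Fix $T>0$ and independent standard Brownian motions $B,W,V$ of dimensions $n,m,l$ on a filtered probability space $(\Omega,\mathscr F,\{\mathscr F_t\},\mathbb P)$. For $0<\varepsilon\le1$ we study the system

$$
\begin{cases}
dX^\varepsilon_t=b_1(X^\varepsilon_t,\mu^\varepsilon_t,Z^\varepsilon_t)\,dt+\sigma_1(X^\varepsilon_t,\mu^\varepsilon_t,Z^\varepsilon_t)\,dB_t,& X^\varepsilon_0=x_0\in\mathbb R^n,\\
dZ^\varepsilon_t=\varepsilon^{-1}b_2(\mu^\varepsilon_t,Z^\varepsilon_t)\,dt+\varepsilon^{-1/2}\sigma_2(\mu^\varepsilon_t,Z^\varepsilon_t)\,dW_t,& Z^\varepsilon_0=z_0\in\mathbb R^m,
\end{cases}\tag{1.1}
$$

where $\mu_t^\varepsilon$ is the law of $X_t^\varepsilon$. It is observed through

$$
Y^\varepsilon_t=V_t+\int_0^th(X^\varepsilon_s,\mu^\varepsilon_s,Z^\varepsilon_s)\,ds.\tag{1.2}
$$

The function $h$ is called the sensor. One would like to estimate the slow part by feeding $Y^\varepsilon$ into the filter of the averaged model.

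If no coefficient involves the law, this procedure is well understood. Kleptsina, Liptser and Serebrovski [9] justified it through convergence in total variation. Imkeller et al. [7] and Beeson et al. [2] obtained the rate $\sqrt\varepsilon$ for smooth bounded sensors. See also [12].

If the coefficients involve the law, convergence results are given in [13, 14, 15]. In particular, Qiao and Wei [14, Theorem 3.2] treated (1.1)–(1.2) with $h$ bounded and Lipschitz.

We ask how far this hypothesis on $h$ can be relaxed. The averaged model makes sense as soon as $h$ is integrable in $z$, whereas the Girsanov transformation suggests square integrability. Neither is the right condition. For $u>3$ put

$$
\Phi_1(u)=u\sqrt{\log u},\qquad \Phi_2(u)=\frac{u^2}{\log u\,\log\log u},\qquad \Phi_m(u)=\frac{u^2}{\log u}\quad(m\ge3).
$$

Suppose that the coefficients of (1.1) are Lipschitz and that the fast part is dissipative, with bounded and uniformly elliptic diffusion. Consider sensors that are continuous in $(x,\mu)$ and satisfy $|h|\le C(1+H(z))$, where $H$ has compact support not containing $z_0$. We prove two results.

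- The averaged filter is asymptotically correct whenever $\int_{\{H>3\}}\Phi_m(H)\,dz<\infty$.
- This fails if $\Phi_m$ is replaced by any $\Phi$ with $\liminf_{u\to\infty}\Phi(u)/\Phi_m(u)=0$. The signal in the counterexample satisfies all the hypotheses of [14].

As far as we know, earlier filter averaging theorems concern sensors for which the Girsanov density exists. For $m=1$ our theorem includes sensors for which it does not (Section 6). Compared with [14], we add boundedness and ellipticity of $\sigma_2$, which make Lebesgue integrability of $H$ a meaningful hypothesis. We do not need differentiable coefficients or ellipticity of $\sigma_1$.

Several ideas in the proofs come from earlier work. The calculation with two independent copies of the signal appears in [12, 15]. The truncated second moment, which produces the logarithm for $m\ge3$, is standard in sparse signal detection [8]. The cases $m=1,2$ are related to random coin tossing. Harris and Keane [6] showed that a bias inserted at hidden renewal times is detectable if the renewal probabilities $u_j$ are not square summable. Levin, Pemantle and Peres [10] proved absolute continuity for every bias if $u_j=O(1/j)$. Our planar estimate is a quantitative relative of their theorem and, like it, studies the overlap with one copy held fixed. For $m=1$ our estimator is built from the multilinear form used for marginal pinning models by Giacomin, Lacoin and Toninelli [5], with growing degree as in Berger and Lacoin [3].

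The three answers reflect how the fast part visits a singularity of $h$. Each visit creates a short burst in the observation, and averaging keeps only the mean of these bursts. For $m\ge3$ a burst must be strong enough to be found on its own. For $m=2$ the bursts come in long, very sparse clusters. For $m=1$ they are so strongly correlated that they can be detected together even when each is weak.

Section 2 contains notation, assumptions and known estimates, and Section 3 states the results. They are proved in Sections 4 and 5. Section 6 gives an example, and Section 7 proves one inequality needed in the plane.

The letters $C,c$ stand for positive constants that may vary from line to line. They do not depend on $\varepsilon$, except in Subsection 5.3.

## 2. Preliminary

### 2.1. Notations

We write $\mathcal P_2$ for the probability measures on $\mathbb R^n$ with finite second moment $\|\mu\|^2$, and $\mathbb W_2$ for the Wasserstein distance. The Lebesgue measure of a set $S$ is $|S|$, and $\|\cdot\|_{TV}$ is the total variation norm. For processes, $\langle a,a'\rangle=\int_0^Ta_t\cdot a'_t\,dt$. A prime on a random object denotes an independent copy. We often omit the superscript $\varepsilon$.

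### 2.2. Assumptions

$(\mathbf H^1)$ The maps $b_1,\sigma_1,b_2,\sigma_2$ are Lipschitz, where $\mathcal P_2$ carries $\mathbb W_2$.

$(\mathbf H^2)$ For some $\beta>0$ and all $\mu,z_1,z_2$,
$$2(z_1-z_2)\cdot(b_2(\mu,z_1)-b_2(\mu,z_2))+3\|\sigma_2(\mu,z_1)-\sigma_2(\mu,z_2)\|^2\le-\beta|z_1-z_2|^2 .$$

$(\mathbf H^3)$ We have $cI\le\sigma_2\sigma_2^*\le CI$.

Given a Borel function $\Phi:(3,\infty)\to[0,\infty)$, the assumption on the sensor is the following.

$(\mathbf H_h^\Phi)$ The map $h$ is Borel, is continuous in $(x,\mu)$ for each $z$, and satisfies $|h(x,\mu,z)|\le C_h(1+H(z))$. Here $H:\mathbb R^m\to[0,\infty)$ is Borel and integrable, its support is compact and does not contain $z_0$, and $\int_{\{H>3\}}\Phi(H)\,dz<\infty$.

### 2.3. Some known estimates

Assume $(\mathbf H^1)$–$(\mathbf H^3)$ and solve (1.1) up to time $T+1$. The Itô formula and the Gronwall inequality give, as in [14, Section 4.1],

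$$
\mathbb E|X_t|^4+\mathbb E|Z_t|^4\le C,\qquad \mathbb E|X_t-X_s|^4\le C|t-s|^2.\tag{2.1}
$$

If $Z^1,Z^2$ solve the fast equation with the same $W$ and with deterministic flows $\mu^1,\mu^2$, then

$$
\varepsilon\frac{d}{dt}\mathbb E|Z^1_t-Z^2_t|^2\le-\frac\beta2\mathbb E|Z^1_t-Z^2_t|^2+C\,\mathbb W_2(\mu^1_t,\mu^2_t)^2.\tag{2.2}
$$

Consequently the fast equation with frozen $\mu$ has a unique invariant law $\nu^\mu$, and $\mu\mapsto\nu^\mu$ is $\mathbb W_2$-Lipschitz. The fourth moment of $\nu^\mu$ is at most $C(1+\|\mu\|^4)$.

The fast equation sees the slow part only through its law. Hence $s\mapsto Z_{\varepsilon s}$ is itself a time-inhomogeneous diffusion. Uniformly in $\varepsilon$, its coefficients are Lipschitz in $z$, its drift is bounded at $z=0$, and its diffusion matrix is bounded and elliptic. The two-sided density estimate for such diffusions ([4, Theorem 1.1], [11, Theorem 1.2]) states the following. For $0<s\le1$, the density $p$ of $Z_{t+\varepsilon s}$ given $Z_t=z$ satisfies

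$$
cs^{-m/2}e^{-C|y-\theta|^2/s}\le p(y)\le Cs^{-m/2}e^{-c|y-\theta|^2/s},\tag{2.3}
$$

for a point $\theta$ with $|\theta-z|\le Cs(1+|z|)$. By the Markov property, $p\le C$ for $s\ge1$. Likewise the densities of $\nu^\mu$ are bounded, uniformly for $\mu$ in bounded sets. Since $z_0\notin\operatorname{supp}H$, we also obtain

$$
\text{the density of }Z_t\text{ is at most }C\text{ on }\operatorname{supp}H,\quad 0<t\le T+1.\tag{2.4}
$$

Finally we recall Khasminskii's lemma. If $a\ge0$ is progressive and $\mathbb E[\int_s^{t}a_v\,dv\mid\mathscr F_s]\le\frac12$ for all $s\in[t_0,t]$, then $\mathbb E[\exp\int_{t_0}^ta_v\,dv\mid\mathscr F_{t_0}]\le2$.

## 3. Main results

### 3.1. Convergence for singular sensors

Write $\bar\varphi(x,\mu)=\int\varphi(x,\mu,z)\nu^\mu(dz)$ and $\Sigma=\overline{\sigma_1\sigma_1^*}$. The averaged model is

$$
d\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\,dt+\Sigma^{1/2}(\bar X_t,\bar\mu_t)\,dB_t,\qquad \bar Y_t=V_t+\int_0^t\bar h(\bar X_s,\bar\mu_s)\,ds,\tag{3.1}
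$$

where $\bar X_0=x_0$ and $\bar\mu_t$ is the law of $\bar X_t$. Let $\Pi_t(y,\cdot)$ be the conditional law of $(\bar X_t,\bar\mu_t)$ given $\bar Y|_{[0,t]}=y$. The true and averaged filters are

$$
\pi^\varepsilon_t(F)=\mathbb E[F(X^\varepsilon_t,\mu^\varepsilon_t)\mid\mathscr F^{Y^\varepsilon}_t],\qquad \bar\pi_t(F)=\Pi_t(Y^\varepsilon|_{[0,t]},F).
$$

For bounded $h$ these are the filters of [14], by the Kallianpur–Striebel formula. Theorem 3.1 holds for every version of $\Pi_t$. When $\bar h=0$ we take the constant version $\bar\mu_t\otimes\delta_{\bar\mu_t}$, which is the one that formula gives.

**Theorem 3.1.** *Suppose that $(\mathbf H^1)$–$(\mathbf H^3)$ and $(\mathbf H_h^{\Phi_m})$ hold. Then for all $t\in[0,T]$ and $F\in C_b(\mathbb R^n\times\mathcal P_2)$,*
$$\lim_{\varepsilon\to0}\mathbb E|\pi^\varepsilon_t(F)-\bar\pi_t(F)|=0 .$$
*Moreover, the law of $Y^\varepsilon$ converges to that of $\bar Y$ in total variation.*

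### 3.2. Optimality of the three classes

Take $n=l=1$, $|z_0|=2$ and $g(x)=2+\tanh x$. Let $\nu$ be the standard Gaussian law on $\mathbb R^m$, and consider

$$
X^\varepsilon=B,\qquad dZ^\varepsilon_t=-\varepsilon^{-1}Z_t^\varepsilon\,dt+\sqrt{2/\varepsilon}\,dW_t,\qquad h=g(x)\big(H(z)-\nu(H)\big).\tag{3.2}
$$

Here $\bar h=0$, so $\bar\pi_t(F)=\mathbb EF(B_t,\bar\mu_t)$.

**Theorem 3.2.** *Let $m\ge1$ and suppose that $\liminf_{u\to\infty}\Phi(u)/\Phi_m(u)=0$. Then there are a function $H$, for which (3.2) satisfies $(\mathbf H^\Phi_h)$, and a sequence $\varepsilon_k\to0$ such that*
$$\lim_{k\to\infty}\mathbb E|\pi_t^{\varepsilon_k}(F)-F(B_t,\bar\mu_t)|=0$$
*for all $t\in(0,T]$ and $F\in C_b(\mathbb R\times\mathcal P_2)$. For $m=1$ this holds along every sequence $\varepsilon_k\to0$.*

**Remark 3.3.** (i) Thus $(\mathbf H_h^\Phi)$ guarantees convergence for all systems satisfying $(\mathbf H^1)$–$(\mathbf H^3)$ if and only if $\liminf_{u\to\infty}\Phi(u)/\Phi_m(u)>0$. This is a statement about classes. We do not claim that every individual sensor outside the class fails.

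(ii) After rescaling $\varepsilon$, the fast coefficients in (3.2) are $b_2=-z/20$ and $\sigma_2=I/\sqrt{10}$. The signal then satisfies all the hypotheses of [14, Theorem 3.2] with $p=12$.

## 4. Proof of Theorem 3.1

It suffices to take $t=T$ and $|F|\le1$. The proof has four parts. We prove the average principle in the form we need (Subsection 4.1) and treat bounded sensors (Subsection 4.2). We then bound the overlap of two independent fast parts (Subsection 4.3) and use this bound to remove a truncation of $h$ (Subsection 4.4).

### 4.1. The average principle

**Lemma 4.1.** *Let $\varphi$ be Borel, continuous in $(x,\mu)$, and bounded by $C(1+|x|^2+\|\mu\|^2+|z|^2)$. Then $\bar\varphi$ is continuous, and for $0\le s<t\le T$,*

$$
\mathbb E\big|\mathbb E[\varphi(X_t,\mu^\varepsilon_t,Z_t)-\bar\varphi(X_t,\mu^\varepsilon_t)\mid\mathscr F_s]\big|\to0.\tag{4.1}
$$

*Moreover, $X^\varepsilon\Rightarrow\bar X$ in $C([0,T],\mathbb R^n)$, and $\mathbb W_2(\mu^\varepsilon_t,\bar\mu_t)\to0$ for each $t$.*

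*Proof.* Put $v=t-\sqrt\varepsilon$, which exceeds $s$ for small $\varepsilon$. On $[v,t]$ let $\hat Z$ solve the fast equation with the law frozen at $\mu_t^\varepsilon$, starting from an independent variable of law $\nu^{\mu_t^\varepsilon}$. By (2.1) and (2.2), $Z_t-\hat Z_t\to0$ and $X_t-X_v\to0$ in $L^2$.

By (2.1), the laws $\mu^\varepsilon_t$ lie in a compact subset of $\mathcal P_2$. On any compact set of $(x,\mu,z)$, Lusin's theorem applied to $z\mapsto\varphi(\cdot,\cdot,z)$ makes $\varphi$ uniformly continuous once a $z$-set of arbitrarily small measure is removed. All the laws of the fast variable involved have bounded densities and bounded fourth moments. It follows that $\bar\varphi$ is continuous, and that

$$\varphi(X_t,\mu_t^\varepsilon,Z_t)-\varphi(X_v,\mu_t^\varepsilon,\hat Z_t)\to0,\qquad \bar\varphi(X_t,\mu_t^\varepsilon)-\bar\varphi(X_v,\mu_t^\varepsilon)\to0$$

in $L^1$. Since $\mathbb E[\varphi(X_v,\mu_t^\varepsilon,\hat Z_t)\mid\mathscr F_v]=\bar\varphi(X_v,\mu_t^\varepsilon)$, we obtain (4.1).

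By (2.1) the family $X^\varepsilon$ is tight, and along a convergent subsequence the marginals converge in $\mathbb W_2$. Apply (4.1) to $\varphi=b_1\cdot\nabla f+\frac12\operatorname{tr}(\sigma_1\sigma_1^*\nabla^2f)$ with $f\in C_c^2(\mathbb R^n)$. This shows that every limit solves the martingale problem for $\bar X$.

That problem is well posed because its coefficients are Lipschitz. For $\bar b_1$ this is immediate. For $\Sigma^{1/2}$, use the Hilbert–Schmidt inequality
$$\|(A_1^*A_1)^{1/2}-(A_2^*A_2)^{1/2}\|\le\sqrt2\,\|A_1-A_2\|$$
of [1]. Here $A_i$ sends $y\in\mathbb R^n$ to $\sigma_1^*(x_i,\mu_i,z_i)y$, regarded as an element of $L^2$ of an optimal coupling of $\nu^{\mu_1}$ and $\nu^{\mu_2}$. ∎

### 4.2. Bounded sensors

Let $f$ be a bounded random variable and $a$ a process with integrable paths, with $(f,a)$ independent of $V$. Define a signed measure on path space by
$$\rho(f,a)=\mathbb E\Big[f;\ V+\int_0^\cdot a_s\,ds\in\cdot\,\Big].$$
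If $a$ is bounded, this measure has density $\mathbb E[f\exp(\int a\,dy-\frac12\int|a|^2ds)]$ with respect to Wiener measure. For two such pairs, realized independently, Fubini's theorem gives

$$
\big(\rho(f_1,a_1),\rho(f_2,a_2)\big)_{L^2(\mathrm{Wiener})}=\mathbb E\big[f_1f_2\,e^{\langle a_1,a_2\rangle}\big].\tag{4.2}
$$

Write $\rho^\varepsilon(F,h)$ for the choice $f=F(X_T,\mu_T^\varepsilon)$, $a_t=h(X_t,\mu^\varepsilon_t,Z_t)$. Write $\bar\rho(F,h)$ for $f=F(\bar X_T,\bar\mu_T)$, $a_t=\bar h(\bar X_t,\bar\mu_t)$.

**Lemma 4.2.** *If $h$ is bounded, then $\|\rho^\varepsilon(F,h)-\bar\rho(F,h)\|_{TV}\to0$.*

*Proof.* Let $\tilde h_t=h(X_t,\mu_t^\varepsilon,Z_t)-\bar h(X_t,\mu_t^\varepsilon)$. If $a$ is uniformly bounded and independent of $\tilde h$, then (4.1) gives
$$\mathbb E\langle\tilde h,a\rangle^2\le C\iint\|\mathbb E\tilde h_s\tilde h_t^*\|\,ds\,dt\to0 .$$
Expand the squared $L^2$ distance of the two densities by (4.2). In each of the three terms we may replace $h$ by $\bar h$, one copy at a time, with an error tending to zero. By Lemma 4.1, all three inner products then converge to $\|\bar\rho(F,h)\|_{L^2}^2$. ∎

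### 4.3. Some estimates for the overlap

Put
$$\xi^R_t=1+(H1_{\{H\le R\}})(Z_t),\qquad O_R=\langle\xi^R,(\xi^{R})'\rangle .$$
For a Borel function $f\ge0$ define
$$\omega_f(s)=\sup_{\varepsilon,\,t\le T,\,z}\mathbb E[f(Z_{t+\varepsilon s})\mid Z_t=z],\qquad [f]=\|\omega_f\|_{L^2(0,1)} .$$
The functional $[\,\cdot\,]$ is monotone and subadditive.

**Lemma 4.3.** *If $0\le f_1,f_2\le1+H$ and $\lambda\varepsilon[f_1][f_2]\le\frac14$, then $\mathbb E\exp(\lambda\langle f_1(Z),f_2(Z')\rangle)\le C_\lambda$.*

*Proof.* Consider the part of the exponent coming from a time interval of length $\tau$. Its conditional mean is at most $\lambda\varepsilon[f_1][f_2]+C\lambda\tau$, because after a time $\varepsilon$ the transition densities are bounded. Choose $\tau$ with $C\lambda\tau=\frac14$ and apply Khasminskii's lemma on successive intervals. ∎

**Proposition 4.4.** *Let $\lambda,\eta>0$ and $R_k=2^{2^k}$.*

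*(i) If $m=1$, then $\sup_R\mathbb Ee^{\lambda O_R}\le C_\lambda$ for all small $\varepsilon$.*

*(ii) If $m\ge2$, there is $k_0$ such that for every $\varepsilon$ some event $G\in\sigma(Z)$ satisfies $\mathbb P(G^c)\le\eta$ and*
$$\mathbb E[e^{\lambda O_{R_k}};G\cap G']\le e^{2^k/10}\qquad\text{for all }k\ge k_0 .$$

*Proof for $m=1$.* By (2.3), $\omega_H(s)\le s^{-1/4}+Cs^{-1/2}\int_{\{H>s^{-1/4}\}}H\,dz$. The Minkowski inequality gives
$$[H]\le C+C\int_{\{H>1\}}H\Big(\int_{H^{-4}}^1\frac{ds}s\Big)^{1/2}dz\le C+C\int H\sqrt{\log^+H}\,dz<\infty .$$
Apply Lemma 4.3 with $f_1=f_2=1+H$. ∎

*Proof for $m\ge3$.* Let $G$ be the event that $\lambda\int_0^T(\xi^{R_k}_t)^2dt\le2^k/10$ for all $k\ge k_0$. On $G\cap G'$ the Cauchy–Schwarz inequality gives $\lambda O_{R_k}\le 2^k/10$. By (2.4),
$$\mathbb P(G^c)\le C\sum_{k\ge k_0}2^{-k}\Big(1+\int_{\{H\le R_k\}}H^2dz\Big).$$
The full series is at most $C+C\int_{\{H>3\}}H^2/\log H\,dz<\infty$, so its tail tends to zero. ∎

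*Proof for $m=2$.* We use fast time. Set $\zeta_s=Z_{\varepsilon s}$ and $N=T/\varepsilon$, and let $\mathscr G_s$ be the filtration of $\zeta$.

For an integer $\ell\ge1$, cut $E_\ell=\{2^{\ell-1}<H\le2^\ell\}$ along a grid of squares of side $2^{-\ell}$. The resulting sets of positive measure are called *pieces of level $\ell$*. The null sets are almost surely occupied for zero time, and we ignore them. For a piece $S$ of level $\ell$, put
$$w_S=\varepsilon4^\ell|S|,\qquad A_S(ds)=|S|^{-1}1_S(\zeta_s)\,ds .$$
We call $S$ *visited* if $A_S[0,N]>0$. Throughout, $k\ge k_0$, $k_0$ is large, and $L=2^k$.

**Step 1.** We bound the total weight of the visited pieces.

Suppose that $\zeta$ is in the closed square containing $S$. By the lower bound in (2.3), the conditional mean of $A_S$ over the next unit of time is at least $c\int_{4^{-\ell}}^1ds/s\ge c\ell$. By (2.4), $\mathbb EA_S[0,N+1]\le C/\varepsilon$. The strong Markov property therefore gives $\mathbb P(S\text{ is visited})\le C/(\varepsilon\ell)$. Hence
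$$\mathbb E\sum_{S\text{ visited},\ \ell>2^{k_0/2}}\frac{w_S}{\log\ell}\le C\sum_{\ell>2^{k_0/2}}\frac{4^\ell|E_\ell|}{\ell\log\ell}.$$
By $(\mathbf H_h^{\Phi_2})$, the right side tends to zero as $k_0\to\infty$. Let $\alpha>0$ be a constant, to be chosen in Step 4. For large $k_0$, with probability at least $1-\eta/2$,

$$
\sum_{S\text{ visited},\ \sqrt L<\ell\le L}w_S\le\alpha\log L\qquad\text{for all }k\ge k_0.\tag{4.3}
$$

**Step 2.** We deal with very small $\varepsilon$ and with very small pieces.

Fix $k$, and write $f=H1_{\{H\le2^L\}}$ and $\xi_s=1+f(\zeta_s)$. Then $O_{R_k}=\varepsilon\int_0^N\xi_s\xi'_s\,ds$. We have $\int f^2dz\le CL\log L\le L^2$, so $|E_\ell|\le4L^24^{-\ell}$ for $\ell\le L$. By (2.3) and the substitution $v=4^\ell s$,
$$[2^\ell1_{E_\ell}]^2\le C\int_0^\infty\min(1,L^2/v)^2\,dv\le CL^2 .$$
Summing over the levels gives $[1+f]\le CL^2$. If $\varepsilon\le L^{-5}$, Lemma 4.3 already yields the required bound for this $k$, whatever $G$ is.

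Call a piece of level $\ell\in(\sqrt L,L]$ *thin* if $|S|<L^{-10}4^{-\ell}$, and *thick* otherwise. Let $D_\ell$ be the union of the thin pieces of level $\ell$. The suprema of the upper bound in (2.3) over the grid squares sum to at most $C(4^\ell+1/s)$. Hence
$$[2^\ell1_{D_\ell}]^2\le C\int_0^\infty\min\big\{1,\,L^{-10}(1+1/v),\,L^2/v\big\}^2dv\le CL^{-8}.$$
So $f_0=(1+H)1_{\bigcup D_\ell}$ satisfies $[f_0]\le CL^{-3}$, and $[f_0][1+f]\le C/L$. By Lemma 4.3,

$$
\mathbb E\exp(4\lambda O^{\rm thin})\le C,\qquad O^{\rm thin}:=\varepsilon\int_0^Nf_0(\zeta_s)\xi'_s\,ds.\tag{4.4}
$$

**Step 3.** We define $G$.

Let $\mathcal K$ be the set of powers of two in $[L^{1/8},L^{1/4}]$. Its cardinality $d$ is comparable to $\log L$. For a thick piece $S$ of level $\ell$ and $K\in\mathcal K$, put $\tau_K=4^{-\ell}e^K\le1$, and set
$$\Gamma_S(s)=\sum_{K\in\mathcal K}K^{-1}A_S[s,s+\tau_K].$$
By (2.3),
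$$\mathbb E\big[A_S[s,s+\tau_K]\mid\mathscr G_s\big]\le\int_0^{\tau_K}\min(|S|^{-1},C/v)\,dv\le C(K+\log L)\le CK .$$
The points $s+\tau_K$ determine consecutive intervals $I_K$, where $I_K$ ends at $s+\tau_K$ and the first interval starts at $s$. We have $\Gamma_S(s)\le2\sum_KA_S(I_K)/K$. Khasminskii's lemma on these successive intervals gives $\mathbb E[e^{c\Gamma_S(s)}\mid\mathscr G_s]\le2^d$. Hence there is $C_1$, depending only on the constants in (2.3), such that
$$\mathbb P(\Gamma_S(s)>C_1d\mid\mathscr G_s)\le L^{-2}.$$

Call $s$ *crowded* if $\zeta_s$ lies in a thick piece $S$ and $\Gamma_S(s)>C_1d$. Set
$$\mathcal E_k=\varepsilon\int_0^N\xi_s^2\Big(L^{-2}+1_{\{f(\zeta_s)\le2^{\sqrt L}\}}+1_{\{s\text{ crowded}\}}\Big)ds .$$
By (2.4) and $(\mathbf H_h^{\Phi_2})$, $\mathbb E\mathcal E_k\le C\sqrt L\log L$. Thus $\mathbb P(\mathcal E_k>L^{3/4})\le CL^{-1/5}$, which is summable in $k$.

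Let $G$ be the event that (4.3) holds and $\mathcal E_k\le L^{3/4}$ for all $k\ge k_0$. For large $k_0$ we have $\mathbb P(G^c)\le\eta$.

**Step 4.** We estimate the overlap when $\varepsilon>L^{-5}$.

A thick piece now has $w_S\ge L^{-15}$. On $G$ we have $w_SA_S[0,N]\le4\varepsilon\int_0^N\xi_s^2ds\le4L^3$, so

$$
A_S[0,N]\le4L^{18}.\tag{4.5}
$$

Let $S^*=\{f\ge2^\ell L^{-3}\}$, so that $|S^*|\le L^84^{-\ell}$. Put
$$J_S=\int_0^N1_{\{s\text{ not crowded}\}}\,1_{S^*}(\zeta'_s)\,A_S(ds).$$
In the Appendix we prove that on $G$, for every thick piece $S$,

$$
\mathbb E[\exp(c_1J_S\log L)\mid\zeta]\le\exp(2L^{1/4}),\tag{4.6}
$$

where $c_1>0$ depends only on the constants in (2.3).

Choose $\alpha=c_1/(16\lambda)$. By (4.3), the weights $w_S/(\alpha\log L)$ of the visited thick pieces sum to at most one on $G$. Unvisited pieces have $J_S=0$. Convexity and (4.6) therefore give

$$
\mathbb E\Big[\exp\Big(16\lambda\sum_{S\text{ thick}}w_SJ_S\Big);G\Big]\le\exp(2L^{1/4}).\tag{4.7}
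$$

Consider a time $s$ with $\xi_s\ge\xi'_s$. One of the following cases applies.

- If $f(\zeta_s)\le2^{\sqrt L}$ or $s$ is crowded, we use $\xi_s\xi_s'\le\xi_s^2$.
- If $\zeta_s$ is in a thin piece, the contribution is counted in $O^{\rm thin}$.
- If $\zeta_s$ is in a thick piece $S$ and $\zeta_s'\notin S^*$, then $\xi_s\xi'_s\le L^{-2}\xi_s^2$.
- Otherwise $s$ contributes to some $J_S$, and $\xi_s\xi_s'\le4^{\ell+1}$.

Consequently
$$\varepsilon\int_0^N\xi_s\xi'_s1_{\{\xi_s\ge\xi'_s\}}ds\le Q:=\mathcal E_k+O^{\rm thin}+4\sum_{S\text{ thick}}w_SJ_S .$$
By symmetry, the Cauchy–Schwarz inequality, (4.4) and (4.7),
$$\mathbb E[e^{\lambda O_{R_k}};G\cap G']\le\mathbb E[e^{2\lambda Q};G]\le C\exp(2\lambda L^{3/4}+L^{1/4})\le e^{L/10}.\qquad∎$$

### 4.4. Removal of the truncation

**Proof of Theorem 3.1.** Let $h^R=h1_{\{H\le R\}}$ and $\lambda=2C_h^2+1$. For $1\le R<\tilde R$ and $G\in\sigma(Z)$, put
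$$\Delta=\|\rho^\varepsilon(F1_G,h^{\tilde R})-\rho^\varepsilon(F1_G,h^R)\|_{TV},\qquad D=\langle\xi^{\tilde R}1_{\{H(Z)>R\}},(\xi^{\tilde R})'\rangle .$$
By (4.2) and the mean value theorem,
$$\Delta^2\le2C_h^2\,\mathbb E[D\exp(C_h^2O_{\tilde R});G\cap G'].$$
We have $D\le O_{\tilde R}\le e^{O_{\tilde R}}$, and $\mathbb ED\le C\int_{\{H>R\}}H\,dz$ by (2.4). The Cauchy–Schwarz inequality gives

$$
\Delta^4\le C\int_{\{H>R\}}H\,dz\cdot\mathbb E[e^{\lambda O_{\tilde R}};G\cap G'].\tag{4.8}
$$

As $\tilde R\to\infty$, the observation with sensor $h^{\tilde R}$ converges uniformly to $Y^\varepsilon$ almost surely. Total variation is lower semicontinuous under weak convergence, so bounds that are uniform in $\tilde R$ pass to $h$.

For $m=1$, use (4.8) with $G=\Omega$ and Proposition 4.4(i). For $m\ge2$ we have $H\in L^{3/2}$, so $\int_{\{H>R_{k-1}\}}H\,dz\le C2^{-2^k/4}$. Apply (4.8) to each pair $(R_{k-1},R_k)$, with $G$ from Proposition 4.4(ii). For $k_1\ge k_0$ this gives
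$$\|\rho^\varepsilon(F,h)-\rho^\varepsilon(F,h^{R_{k_1}})\|_{TV}\le2\eta+C\sum_{k>k_1}\big(2^{-2^k/4}e^{2^k/10}\big)^{1/4},$$
and the series converges. Since $\eta$ is arbitrary, in every dimension
$$\lim_{k\to\infty}\limsup_{\varepsilon\to0}\|\rho^\varepsilon(F,h)-\rho^\varepsilon(F,h^{R_k})\|_{TV}=0 .$$

Along the flow $\bar\mu_t$, the function $\bar h$ is bounded and $|\overline{h^R}-\bar h|\le C\int_{\{H>R\}}H\,dz$. By (4.2), $\bar\rho(F,h^R)\to\bar\rho(F,h)$ in total variation. Lemma 4.2, applied to $h^{R_k}$, now yields
$$\|\rho^\varepsilon(F,h)-\bar\rho(F,h)\|_{TV}\to0 .$$
The case $F=1$ is the assertion about $Y^\varepsilon$. Finally, $\bar\rho(F,h)=\Pi_T(\cdot,F)\bar\rho(1,h)$ and $|\Pi_T(\cdot,F)|\le1$, so

$$
\begin{aligned}
\mathbb E|\pi_T^\varepsilon(F)-\bar\pi_T(F)|&=\|\rho^\varepsilon(F,h)-\Pi_T(\cdot,F)\rho^\varepsilon(1,h)\|_{TV}\\
&\le\|\rho^\varepsilon(F,h)-\bar\rho(F,h)\|_{TV}+\|\rho^\varepsilon(1,h)-\bar\rho(1,h)\|_{TV}\to0.\qquad∎
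\end{aligned}
$$

## 5. Proof of Theorem 3.2

The proof has three parts. We construct the sensor in Subsection 5.1. We then recover the slow state from the observation, for $m\ge2$ in Subsection 5.2 and for $m=1$ in Subsection 5.3.

### 5.1. Construction of the sensor

Set $u_0=3$ and $r_0=1$. We choose an increasing sequence $u_k$ with $\Phi(u_k)\le k^{-5}\Phi_m(u_k)$, and define $r_k$ and $L_k$ by
$$r_k^m\Phi_m(u_k)=k^3,\qquad L_k=\log(1/r_k).$$
Put $\varepsilon_k=1/(kL_k)$ if $m=2$, and $\varepsilon_k=r_k^{m-2}/k$ if $m\ge3$.

By hypothesis, $u_k$ can be taken arbitrarily large at each step. So we can arrange that
$$r_k\le r_{k-1}/2,\qquad u_kr_k^m\le k^{-2},\qquad L_k\ge k^2+u_{k-1},\qquad \frac1{2m}\le\frac{L_k}{\log u_k}\le2 .$$
For $m\ge2$ the fast part never hits the origin, so we can also arrange that

$$
\mathbb P\Big(\min_{s\le T}|Z_s^{\varepsilon_k}|\le r_{k+1}\Big)\le1/k.\tag{5.1}
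$$

Define
$$H=\sum_{k\ge1}u_k1_{\{r_{k+1}<|z|\le r_k\}} .$$
Both $\int H\,dz$ and $\int_{\{H>3\}}\Phi(H)\,dz$ are at most $C\sum k^{-2}$. Hence $(\mathbf H_h^\Phi)$ holds.

Fix $t\in(0,T]$ and $0<\delta<t/2$. Let $g_-$ and $g_+$ be the minimum and maximum of $g(B_s)$ over $[t-2\delta,t]$. Both lie in $[1,3]$. We shall find $\mathscr F^{Y^\varepsilon}_t$-measurable variables $\hat g$ with

$$
\mathbb P(g_--\delta\le\hat g\le g_++\delta)\to1.\tag{5.2}
$$

The limit is taken along $\varepsilon_k$ if $m\ge2$, and as $\varepsilon\to0$ if $m=1$.

This proves the theorem. Indeed, let $\hat x=g^{-1}(\hat g)$, with $\hat x=0$ if $\hat g\notin(1,3)$. Then
$$\mathbb E|\pi_t^\varepsilon(F)-F(B_t,\bar\mu_t)|\le2\,\mathbb E|F(\hat x,\bar\mu_t)-F(B_t,\bar\mu_t)|,$$
and by (5.2) the upper limit of the right side tends to zero with $\delta$.

From now on we drop the index $k$ from $u_k,r_k,L_k$.

### 5.2. Recovery of the slow state for $m\ge2$

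Let $\varepsilon=\varepsilon_k$ and $a=\varepsilon r^2$. A *cell* is an interval $[ja,(j+1)a]\subset[t-2\delta,t]$ with $j$ an integer.

**Lemma 5.1.** *There are an integer $p$ and a deterministic family $\mathcal A$ of unions of $p$ distinct cells with the following properties as $k\to\infty$.*

*(i) $\log(2\,\#\mathcal A)=o(pu^2a)$.*

*(ii) With probability tending to one, $|Z|\le r$ throughout some member of $\mathcal A$.*

*Proof.* Let $\tau_0$ be the first time after $t-2\delta$ at which $|Z|\le r/2$. Let $\tau_{i+1}$ be the first such time after $\tau_i+2a$. Call $i$ a *success* if $|Z|\le r$ on $[\tau_i,\tau_i+2a]$. This interval contains $[j_ia,(j_i+1)a]$, where $j_i=\lceil\tau_i/a\rceil$.

Started at $z$, the fast part has the representation

$$
Z_{\varepsilon s}=e^{-s}\big(z+\tilde W_{e^{2s}-1}\big)\tag{5.3}
$$

for a standard Brownian motion $\tilde W$. Hence each $i$ is a success with conditional probability at least some $c_0>0$. In fast time the generator is $\mathcal L=\Delta-z\cdot\nabla$.

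Let $m\ge3$. For large $C$,
$$\mathcal L\big(|z|^2/2-C|z|^{2-m}\big)=m-|z|^2-C(m-2)|z|^{2-m}\le-1 .$$
By optional stopping, $\tau_0-(t-2\delta)$ and each $\tau_{i+1}-\tau_i$ have mean at most $C\varepsilon r^{2-m}=C/k$. So with probability tending to one, $\lfloor\sqrt k\rfloor$ trials end before $t$ and one of them succeeds. Take $p=1$ and let $\mathcal A$ consist of all cells. Then $\log(2\,\#\mathcal A)\le CL$, while $u^2a=k^2\log u$.

Let $m=2$. Now $\mathcal L\log|z|=-1$, so $\mathbb E[\tau_0-(t-2\delta)]\le C\varepsilon L=C/k$. We claim that

$$
\mathbb P(\tau_{i+1}-\tau_i>ae^K)\le C/K,\qquad K\ge2.\tag{5.4}
$$

Planar Brownian motion started at $z$ reaches radius $re^{K/4}/2$ before radius $r/2$ with probability at most $4K^{-1}\log^+(2|z|/r)$. Its mean exit time from the larger disc is at most $r^2e^{K/2}$. So it avoids the smaller disc up to time $r^2(e^K-2)$ with probability at most $4K^{-1}\log^+(2|z|/r)+Ce^{-K/2}$. For $z=Z_{\tau_i+2a}$ the logarithm has bounded mean. In (5.3) we have $e^{-s}\le1$ and $e^{2s}-1\ge s$, so (5.4) follows.

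Put $N=\lfloor L/k\rfloor$, which tends to infinity. By (5.4), with probability at least $1-C/k$ the first $N$ gaps are all at most $ae^L=\varepsilon r$. Also by (5.4),
$$\mathbb E\sum_{i<N}\min\{\log(j_{i+1}-j_i),2L\}\le CN\log L .$$
So with probability tending to one, the trials $0,\dots,N$ end before $t$, at least $p=\lceil c_0N/2\rceil$ of them succeed, and

$$
\sum_{i<N}\log(j_{i+1}-j_i)\le L\log L.\tag{5.5}
$$

Let $\mathcal A$ consist of all unions of $p$ cells selected from a sequence of cells $j_0<\dots<j_N$ satisfying (5.5). The number of such sequences is at most $(T/a)e^{2L\log L}(\sum_{j\ge1}j^{-2})^N$, and each has at most $2^{N+1}$ subsets. Therefore $\log(2\,\#\mathcal A)\le CL\log L$. On the other hand $u^2a\ge ck^2\log L$, so $pu^2a\ge ckL\log L$. ∎

Now set
$$\hat g=\max_{A\in\mathcal A}\frac1{upa}\int_AdY^\varepsilon_s .$$
Each variable $(upa)^{-1}\int_AdV$ is centered Gaussian with variance $(pu^2a)^{-1}$. By (i), the maximum of their absolute values tends to zero in probability.

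Outside the event in (5.1) we have $H(Z)\le u$, so every drift contribution is at most $g_+$. On the set supplied by (ii) we then have $H(Z)=u$, so its drift contribution is at least $(1-\nu(H)/u)g_-$. This proves (5.2) for $m\ge2$.

### 5.3. Recovery of the slow state for $m=1$

Here we first fix $\varepsilon$ and let $k\to\infty$. Constants may depend on $\varepsilon$.

Write $H1_{[-r,r]}=M\phi$, where $\phi$ is a probability density. Then $ur\le M\le C$, so

$$
M^2L\ge k^6/2.\tag{5.6}
$$

With $A(ds)=\phi(Z_s)\,ds$, the observation takes the form

$$
dY_s=Mg(B_s)\,A(ds)+e_s\,ds+dV_s,\qquad |e_s|\le3(u_{k-1}+\nu(H))\le CL.\tag{5.7}
$$

Let $I=[t-2\delta,t-\delta]$, $\gamma=\sqrt{\varepsilon/(4\pi)}$ and $q=\lceil\log L\rceil$. Put
$$\kappa(s)=\frac{1_{\{r^2\le|s|\le r\}}}{\gamma L\sqrt{|s|}},\qquad \Xi=\int_{t_0\in I,\ t_0<\dots<t_q}\ \prod_{i=1}^q\kappa(t_i-t_{i-1})\,dY_{t_0}\cdots dY_{t_q}.$$
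The integrand is bounded, almost everywhere continuous, and zero near the diagonals. Thus $\Xi$ is a limit in probability of Riemann sums, and it is $\mathscr F_t^Y$-measurable once $qr<\delta$.

Substituting (5.7) splits $\Xi$ into $3^{q+1}$ terms. Let $\Xi_0$ be the term in which every differential is $Mg(B_s)A(ds)$.

**Step 1.** We evaluate $\Xi_0$.

Let $J_j$ be the integral defining $\Xi$, with $j$ in place of $q$ and $A$ in place of $dY$. Then

$$
g_-^{q+1}J_q\le M^{-q-1}\Xi_0\le g_+^{q+1}J_q.\tag{5.8}
$$

For $|z|,|y|\le r$ and $0<s\le r$, the Gaussian transition density of $Z$ satisfies
$$\gamma s^{-1/2}(1-Cr^2/s)\le p_s(z,y)\le\gamma s^{-1/2}(1+Cr).$$
Start $Z$ from $z\in[-r,r]$ and let $U=\int_0^r\kappa\,dA$. The lower bound gives $\mathbb EU\ge1-C/L$. The upper bound gives
$$\mathbb EU^2\le\frac{2(1+Cr)^2}{L^2}\int_{r^2}^r\frac{ds}s\int_s^r\frac{dv}{\sqrt{v(v-s)}}\le\frac{2(1+Cr)^2}{L^2}\int_{r^2}^r\log\frac{4r}s\,\frac{ds}s\le1+\frac CL .$$
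Hence $\mathbb E|U-1|\le CL^{-1/2}$, uniformly in $z$. The Markov property at $t_j$ yields $\mathbb E|J_{j+1}-J_j|\le CL^{-1/2}\mathbb EJ_j$. Since $\mathbb EJ_0\le C$,
$$\mathbb E|J_q-J_0|\le C\big((1+CL^{-1/2})^q-1\big)\to0 .$$
By continuity of local times, $J_0=A(I)$ converges almost surely to the occupation density $\mathfrak l$ of $Z|_I$ at zero. Therefore $J_q\to\mathfrak l$ in probability.

**Step 2.** We show that $M^{-q-1}(\Xi-\Xi_0)\to0$ in probability.

The term containing only $dV$ has variance at most $T(\gamma^2L)^{-q}$. By (5.6), this variance divided by $M^{2q+2}$ is at most $CL(\gamma^2k^6/2)^{-q}$, which tends to zero because $q\ge\log L$.

For the other terms, let $f(s)=(3M\phi(Z_s)+CL)1_{[0,T]}(s)$. This function dominates both drift densities in (5.7). The conditional mean of $A[s,s+v]$ is at most $C\sqrt v$ for $v\le1$, so Khasminskii's lemma gives
$$\mathbb P\big(A[s,s+v]>L^2\sqrt v\big)\le2e^{-cL^2}.$$
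There are at most $Ce^{2L}$ dyadic intervals that meet $[0,T]$ and have length in $[r^2/2,2r]$. Take a union bound over them, and then sum over the $O(L)$ dyadic scales in the support of $\kappa$. With probability tending to one we get $\|\kappa*\phi(Z)1_{[0,T]}\|_\infty\le CL^2$. Since also $\mathbb EA[0,T]\le C$, with probability tending to one

$$
\max\{\|\kappa*f\|_\infty,\ \|f\|_1,\ \|\kappa\|_2\}\le L^3.\tag{5.9}
$$

Condition on $(B,Z)$ and assume (5.9). Each term is then a multiple Wiener integral in its $dV$ variables. By the Itô isometry, its $L^2$ norm is bounded as follows: integrate $\prod\kappa$ against the absolute drift densities in the other variables, and take the $L^2$ norm in the $dV$ variables.

Choose one index as a root, and eliminate the variables one at a time from the two ends of the chain towards the root. By the Minkowski inequality, a $dV$ variable costs a factor at most $\|\kappa\|_2$, and a drift variable costs at most $\|\kappa*f\|_\infty$.

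If the term contains both $dV$ and a drift, take as the root a $dV$ index $i$ adjacent to a drift index. Eliminating that neighbour leaves the factor $(\kappa*f)(t_i)$. So the norm is at most
$$L^{3(q-1)}\|\kappa*f\|_2\le L^{3q}\|\kappa\|_1^{1/2}.$$

If the term contains no $dV$ and is not $\Xi_0$, then some index carries $e_s\,ds$. Take any other index as the root. The variable carrying $e_s$ costs only $CL\|\kappa\|_1$, so the term is at most $CL^{3q+1}\|\kappa\|_1$.

Since $\|\kappa\|_1\le Ce^{-L/2}$, these bounds sum to at most $\exp(C\log^2L-L/4)$. By (5.6), $M^{q+1}\ge\exp(-C\log^2L)$. This proves the claim.

**Step 3.** We conclude.

Set $\hat g=M^{-1}|\Xi|^{1/(q+1)}$. Combine (5.8), Steps 1 and 2, and $g_-\ge1$. On $\{\mathfrak l>0\}$, outside an event whose probability tends to zero,
$$\tfrac12\mathfrak l\,g_-^{q+1}\le\hat g^{\,q+1}\le2\mathfrak l\,g_+^{q+1}.$$
Since $q\to\infty$, we can choose $k=k(\varepsilon)$ so that the probability in (5.2) is at least $\mathbb P(\mathfrak l>0)-\varepsilon$. Almost surely, $\mathfrak l>0$ whenever $Z$ hits zero in the interior of $I$. By recurrence of the Ornstein–Uhlenbeck process, the probability of this tends to one as $\varepsilon\to0$. This proves (5.2) for $m=1$, and Theorem 3.2 follows. ∎

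## 6. An example

**Example 6.1.** Take the signal of [14, Example 6.1], in which $\sigma_1$ and $\sigma_2$ are identity matrices, and let $z_0\ne0$. Replace its bounded sensor by
$$h(x,\mu,z)=\Big(2+\int_{\mathbb R^n}\sin|x+y|\,\mu(dy)\Big)\psi(z),\qquad\psi(0)=0,$$
and put $H=\psi1_{\{|z|\le|z_0|/2\}}$.

For $m=1$ let $\psi(z)=|z|^{-a}$. Theorem 3.1 applies for every $a\in(0,1)$. If $a\ge1/2$, the occupation formula shows that $\int_0^T|h|^2ds=\infty$ almost surely on the event that $Z^\varepsilon$ hits zero before $T$. The probability of this event tends to one. So the Girsanov density used in [14] does not exist, and yet the averaged filter is asymptotically correct.

For $m\ge2$ let $\psi(z)=|z|^{-m/2}(\log(e+1/|z|))^{-a}$. Theorem 3.1 applies for every $a>0$, although $\psi$ is locally square integrable only for $a>1/2$.

## 7. Appendix

**Proof of (4.6).** Fix a path $\zeta$ in $G$ and a thick piece $S$ of level $\ell$. Let $K_*=\min\mathcal K$, so that $L^{1/8}\le K_*\le2L^{1/8}$. We estimate $\mathbb P(J_S\ge jK_*\mid\zeta)$ for integers $j\ge1$. By (4.5) we may assume that $j\le4L^{18}$.

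Call $s_1<\dots<s_j$ in $[0,N]$ *admissible* if each $\zeta_{s_i}$ lies in $S$, no $s_i$ is crowded, and
$$A_S[s_i,s_{i'}]\ge(i'-i-1)K_*\qquad\text{for }i<i'.$$
This property depends only on $\zeta$. If $J_S\ge jK_*$, there are $j$ consecutive intervals that each contribute $K_*$ to $J_S$. Choosing one contributing time from each of them gives an admissible sequence. Since $K_*\ge1$,

$$
1_{\{J_S\ge jK_*\}}\le\int_{\rm admissible}\ \prod_{i=1}^j1_{S^*}(\zeta'_{s_i})\,A_S(ds_i).\tag{7.1}
$$

We show next that an admissible sequence has many long gaps. For $K\in\mathcal K$, break the sequence at every gap longer than $4^{-\ell}e^{K/2}$, and let $n_K$ be the number of resulting clusters. Since $j\le e^{K/2}$, each cluster has diameter at most $\tau_K$.

The time $s_i$ is not crowded, so at least $d/2$ values of $K$ satisfy $A_S[s_i,s_i+\tau_K]\le2C_1K$. For such a $K$, admissibility places $s_i$ among the last $2+2C_1K/K_*$ points of its cluster. Counting these pairs $(i,K)$ gives

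$$
\frac{jd}2\le\frac{2+2C_1}{K_*}\sum_{K\in\mathcal K}Kn_K.\tag{7.2}
$$

For $2\le i\le j$ put
$$v_i=\min\big\{\log^+\big(4^\ell(s_i-s_{i-1})\big),\,L^{1/4}\big\}.$$
The values of $K$ for which this gap is a break sum to at most $4v_i$. Using (7.2), $d\ge c\log L$ and $\sum_{K\in\mathcal K}K\le2L^{1/4}$, we get

$$
\sum_{i=2}^jv_i\ge\frac14\sum_{K\in\mathcal K}K(n_K-1)\ge4c_1jK_*\log L-L^{1/4},\tag{7.3}
$$

where $c_1>0$ depends only on $C_1$.

Long gaps are costly for the independent copy. By (2.3), the bound $|S^*|\le L^84^{-\ell}$ and $\ell>\sqrt L$,
$$\mathbb P(\zeta'_{s_i}\in S^*\mid\zeta'_{s_{i-1}})\le\min\Big\{1,\ C|S^*|\max\Big(1,\frac1{s_i-s_{i-1}}\Big)\Big\}\le CL^8e^{-v_i}.$$
Take the expectation over $\zeta'$ in (7.1), and use the Markov property, (4.5) and (7.3). Since $K_*\ge L^{1/8}$, for large $L$ we obtain
$$\mathbb P(J_S\ge jK_*\mid\zeta)\le(CL^{26})^j\exp(L^{1/4}-4c_1jK_*\log L)\le\exp(L^{1/4}-2c_1jK_*\log L).$$
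Finally,
$$\mathbb E[e^{c_1J_S\log L}\mid\zeta]\le\sum_{j\ge0}e^{c_1(j+1)K_*\log L}\,\mathbb P(J_S\ge jK_*\mid\zeta)\le2\exp(L^{1/4}+c_1K_*\log L),$$
which is at most $\exp(2L^{1/4})$ for large $L$. ∎
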